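\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,natbib,amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Predictive matching priors for testing normality versus a Dirichlet process mixture: a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tokdar and Martin proved that, under the left Haar prior on location and scale, the normal model and every rotation-invariant alternative assign the same predictive density to $p+1$ observations in $\RR^p$. We find all priors and all sample sizes $n\ge p+1$ for which their Dirichlet process mixture alternatives have this property, either exactly or up to the constant that an improper prior leaves undetermined. For $p\ge2$, the sample size must be $p+1$. The prior must be flat in the mean, with density equal to a power of the determinant times a linear combination of minors, of a common order, of the precision matrix. There is one exceptional family when $p=2$. Under each of these priors we obtain the predictive density of every rotation-invariant alternative in closed form, and the earlier theorem is the simplest case. Only the left Haar prior gives exact matching when $p\ge2$, whereas an infinite-dimensional class of priors does so when $p=1$. No invariance, smoothness or growth condition is placed on the priors.
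\end{abstract}

\section{Introduction}
\label{S:intro}

An objective Bayesian test of a parametric model needs a prior on the model parameters under both hypotheses. The usual candidates are improper, so the Bayes factor is defined only up to a constant. Predictive matching is a standard way to fix this constant. It asks that a sample barely large enough to estimate the parameters should favor neither hypothesis. \citet{spiegelhalter1982} calibrate Bayes factors with one imaginary sample of this kind. \citet{berger1998} show that, in invariant problems, Haar priors can give matching at all minimal samples at once. \citet{berger2001} bring the principle to tests against nonparametric alternatives, and \citet{bayarri2012} include it among their criteria for model selection priors.

For multivariate normality the key result is due to \citet[Theorems 3 and 4]{tokdar2021}. Under the left Haar prior $\pi_L$, every absolutely continuous, rotation-invariant, location-scale family on $\RR^p$ has the same predictive density at sample size $p+1$. In particular the normal model matches their Dirichlet process mixture alternative, whatever its hyperparameters. This is a sufficient condition, for one prior and one sample size. It does not say whether the other objective priors for a covariance matrix would serve equally well, or whether some prior could keep the test neutral for longer.

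We are not aware of an answer to either question. Later work on Bayes factors against Dirichlet process mixtures, such as \citet{hairault2022}, concerns computation and large samples. \citet{bayarri2012} use matching to narrow down priors for selecting among normal linear models. \citet{sweeting2008} studies uniqueness for a different kind of matching, based on the frequentist coverage of predictive regions.

We answer both questions. First, we extend the formula of Tokdar and Martin to a class of priors built from minors of the precision matrix. Under any of them the predictive density depends on the alternative only through an explicit constant. Most of these priors are not affine invariant, even up to a multiplier. Second, we show that for $p\ge2$ the list is complete, even if matching is demanded only of Dirichlet process mixtures with hyperparameters in an arbitrarily small open set. Exact matching then singles out $\pi_L$, and no prior gives matching beyond $p+1$ observations. Third, we solve the univariate problem, where further priors appear.

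The proofs turn matching into a mean value property over the edges of a regular simplex. Finite-dimensionality of the solutions of a discrete mean value equation is a classical theme in Euclidean space \citep{flatto1961,friedman1962}, and we adapt that idea to the cone of covariance matrices. Our treatment of the location parameter is a version of Widder's representation of positive solutions of the heat equation that exist for all past times \citep{widder1963}.

Section~\ref{S:main} states the results and Section~\ref{S:cases} applies them to specific priors. The main proofs are in Appendix~\ref{S:proofs}.

\section{Predictive matching under a general prior}
\label{S:main}

\subsection{Formalization of the matching problem}

Let $x=(x_1,\ldots,x_n)$ be a sample in $\RR^p$ with $n\ge p+1$, mean $\bar x$ and scatter matrix $W=W_x=\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. Call $x$ \emph{spanning} if $W$ belongs to $\PP_p$, the set of positive definite matrices. Let $\OO_p$ be the orthogonal group and $\TT_p$ the group of lower-triangular matrices with positive diagonal. For $\sigma\in\TT_p$ put $\Sigma=\sigma\sigma^\top$ and $\Lambda=\Sigma^{-1}$. We write $|A|$ for $|\det A|$. A \emph{prior} is any nonzero Borel measure on $\RR^p\times\TT_p$, which we also view as a measure in $(\mu,\Sigma)$ or $(\mu,\Lambda)$.

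A \emph{rotation-invariant family} is specified by a random probability measure $F^\star$ on $\RR^p$ that almost surely has a Lebesgue density $f^\star$, and whose law is unchanged by orthogonal maps. The observations are $X_i=\mu+\sigma Z_i$, where $Z_1,\ldots,Z_n$ are independent draws from $F^\star$ given $F^\star$. Under a prior $\pi$ the predictive density is
\[
m(x)=\int \E\Bigl\{\prod_{i=1}^n|\sigma|^{-1}f^\star\bigl(\sigma^{-1}(x_i-\mu)\bigr)\Bigr\}\,d\pi(\mu,\sigma).
\]
The null model has $F^\star=\nm(0,I_p)$, prior $\pi_0$ and predictive density $m_0$. The alternative has prior $\pi_1$ and predictive density $m_1$. The \emph{mixture alternative} of \citet{tokdar2021} is the rotation-invariant family
\[
F^\star=\int\nm(u,v)\,d\bar\Psi(u,v),\qquad\bar\Psi\sim\mathsf{DP}(\alpha,\Psi).
\]
Here $\Psi$ is the law of $(U,V)$, where $U\mid V\sim\nm(0,I_p-V)$ and $V$ has the matrix beta density, proportional to
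\[
|V|^{\omega_1-(p+1)/2}\,|I_p-V|^{\omega_2-(p+1)/2}\quad\text{on }0\prec V\prec I_p .
\]
The hyperparameters satisfy $\alpha>0$ and $\omega_1,\omega_2>(p-1)/2$.

For $n=p+1$ and $d\pi_L=\prod_j\sigma_{jj}^{-j}\,d\mu\,d\sigma$, Tokdar and Martin prove that every rotation-invariant family has predictive density
\begin{equation}
\label{eq:tm}
m_L(x)=c_p^{-1}|\tilde x|^{-p},\qquad c_p=2^p\pi^{p^2/2}/\Gamma_p(p/2),
\end{equation}
where $\tilde x$ is the square matrix with columns $x_j-x_{p+1}$.

We say that the two models \emph{match proportionally} at sample size $n$ if $m_1=c\,m_0<\infty$ almost everywhere, for a constant $0<c<\infty$. They \emph{match exactly} if $c=1$. Proportional matching means that the Bayes factor $m_0/m_1$ does not depend on the data, and it becomes exact once $\pi_1$ is divided by $c$. At the minimal sample size, it is also the condition under which the intrinsic Bayes factor \citep{berger1996} does not depend on the training sample.

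\subsection{Minor priors and their predictive densities}

For $1\le k\le p-1$, let $\Q_k$ be the real linear span of the polynomials
\[
\Lambda\mapsto\det(C^\top\Lambda C),\qquad C\in\RR^{p\times k},
\]
and let $\Q_0$ be the constants. When $p=2$, let $\Q_*$ be the span of the polynomials $\Lambda\mapsto(\xi^\top\Lambda\xi)^2$, $\xi\in\RR^2$. To each space we attach a function $\zeta$ of a symmetric matrix:
\[
\zeta(Y)=\binom pk^{-1}e_k(Y)\ \text{ for }\Q_k,\qquad
\zeta(Y)=\frac{(\tr Y)^2+2\tr(Y^2)}8\ \text{ for }\Q_*,
\]
where $e_k(Y)$ is the $k$th elementary symmetric function of the eigenvalues. A \emph{minor prior} with exponent $s\in\RR$ is a prior of the form
\begin{equation}
\label{eq:minor}
d\pi=h(\Lambda)\,d\pi_L,\qquad h(\Lambda)=|\Lambda|^s q(\Lambda),
\end{equation}
where $q\neq0$ is nonnegative on $\PP_p$ and belongs to one of these spaces.

\begin{theorem}
\label{thm:formula}
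Let $p\ge1$ and $n=p+1$. Under the minor prior \eqref{eq:minor}, every rotation-invariant family has, for almost every $x$,
\begin{equation}
\label{eq:formula}
m(x)=\kappa\,h(W_x^{-1})\,m_L(x),\qquad \kappa=\E\bigl\{|W_Z|^s\zeta(W_Z)\bigr\}\in(0,\infty].
\end{equation}
For the normal model, $\kappa<\infty$ if and only if $s>-1/2$. For the mixture alternative, $\kappa<\infty$ whenever $s>-1/2$ and $\omega_1>p-1/2$.
\end{theorem}

Taking $s=0$ and $q=1$ recovers \eqref{eq:tm}. In general, any two families with finite $\kappa$ match proportionally, and dividing each prior by its own $\kappa$ makes the match exact. The constant is a moment of $p+1$ draws from the standardized model, so it can be computed before any data are seen.

\subsection{Necessity and the choice of $\pi_0,\pi_1$}

For the converse we ask for matching only against some of the mixture alternatives. Consider the following condition on $(\pi_0,\pi_1,n)$.
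\begin{itemize}
\item[(M)] The normal model and the mixture alternative match proportionally at sample size $n$ for all $(\alpha,\omega_1,\omega_2)$ in some nonempty open set. The constant may depend on the hyperparameters.
\end{itemize}
We say that (M) \emph{holds exactly} if the constant is one throughout such a set.

\begin{theorem}
\label{thm:multi}
Let $p\ge2$ and $n\ge p+1$, and let $\pi_0,\pi_1$ be arbitrary priors.
\begin{itemize}
\item[(a)] Condition (M) holds if and only if $n=p+1$ and $\pi_0,\pi_1$ are multiples of the same minor prior with exponent $s>-1/2$.
\item[(b)] It holds exactly if and only if $n=p+1$ and $\pi_0=\pi_1$ is a multiple of $\pi_L$.
\end{itemize}
\end{theorem}

Together, Theorems~\ref{thm:formula} and~\ref{thm:multi} show that matching against a small set of Dirichlet process mixtures forces matching against every rotation-invariant family with a finite predictive density.

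\subsection{The univariate case}

When $p=1$ a matching prior need not be flat in $\mu$.

\begin{theorem}
\label{thm:uni}
Let $p=1$ and $n\ge2$, and suppose $m_0$ is finite almost everywhere. Condition (M) holds if and only if $n=2$ and $\pi_0,\pi_1$ are multiples of the same prior
\begin{equation}
\label{eq:uni}
\sigma^{-2s-1}\Bigl\{\int e^{\theta\mu-\theta^2\sigma^2/2}\,d\varrho(\theta)\Bigr\}\,d\mu\,d\sigma,
\end{equation}
for some $s\in\RR$ and some nonzero $\sigma$-finite measure $\varrho$ on $\RR$. It holds exactly if and only if, in addition, $\pi_0=\pi_1$ and $s=0$.
\end{theorem}

The additional exact solutions disappear if all alternatives are to be matched. This gives a converse to the theorem of Tokdar and Martin in every dimension.

\begin{corollary}
Let $p\ge1$ and $n\ge p+1$. The normal model under $\pi_0$ exactly matches every rotation-invariant family under $\pi_1$ if and only if $n=p+1$ and $\pi_0=\pi_1$ is a multiple of $\pi_L$.
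\end{corollary}

\begin{proof}
By \eqref{eq:tm} and Theorem~\ref{thm:multi}, only necessity for $p=1$ remains. Theorem~\ref{thm:uni} gives $n=2$ and a common prior \eqref{eq:uni} with $s=0$. A prior is determined by its normal predictive density (Section~\ref{SS:reduce}). Matching against $F^\star=\nm(0,4)$ therefore makes the prior invariant under $\sigma\mapsto2\sigma$. The integral in \eqref{eq:uni} is strictly decreasing in $\sigma$ unless $\varrho$ is concentrated at zero, so the prior is a multiple of $\pi_L$.
\end{proof}

\section{Case studies}
\label{S:cases}

Throughout this section $p\ge2$.

\begin{example}
The priors $|\Sigma|^{-s-(p+1)/2}d\mu\,d\Sigma$ of \citet{geisser1963} are minor priors. They include Jeffreys' prior, which has $s=1/2$. On the other hand, (M) fails for every proper prior, since minor priors are flat in $\mu$. It fails for the reference prior of \citet{yang1994}, whose density is unbounded near matrices with a repeated eigenvalue.

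It also fails for the right Haar prior $\prod_j\sigma_{jj}^{j-p-1}d\mu\,d\sigma$. Let $\Sigma_t$ be the identity matrix with its leading $2\times2$ block replaced by $\bigl(\begin{smallmatrix}1+t^2&t\\t&1\end{smallmatrix}\bigr)$. Relative to $\pi_L$, the density of a minor prior at $\Sigma_t$ is a polynomial in $t$, while that of the right Haar prior is $1/(1+t^2)$. An earlier arXiv version of \citet{tokdar2021} stated the matching theorem for the right Haar prior. The later change to $\pi_L$ was therefore necessary.
\end{example}

\begin{example}
Let $d\pi=\tr(D\Sigma^{-1})\,d\pi_L$, with $D\ne0$ positive semidefinite. This minor prior has $s=0$ and $k=1$, and it can weight the coordinates unequally. Here $\kappa=\E\|Z_1-Z_2\|^2/2$, which is $p$ under the null. Under the mixture alternative, $Z_1$ and $Z_2$ share a cluster with probability $1/(1+\alpha)$, and $\E V=\omega_1I_p/(\omega_1+\omega_2)$. So with $\pi_0=\pi_1=\pi$ and $n=p+1$,
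\[
\frac{m_1(x)}{m_0(x)}=1-\frac{\omega_2}{(1+\alpha)(\omega_1+\omega_2)},
\]
whatever the data and whatever $D$.
\end{example}

\begin{example}
Suppose $F^\star$ has covariance $I_p$ almost surely, so that $\Sigma$ is the covariance matrix under both hypotheses. Then each principal $k\times k$ minor of $W_Z$ has mean $(n-1)\cdots(n-k)$, regardless of the shape of $F^\star$ \citep{wilks1960}. For a $p\times p$ matrix $C$, the function $|I_p+C^\top\Lambda C|$ is the sum of the principal minors of $C^\top\Lambda C$. Applying Theorem~\ref{thm:formula} term by term shows that the prior $|I_p+C^\top\Lambda C|\,d\pi_L$ gives exact matching at $n=p+1$ among all such families, with no calibration.
\end{example}

\section{Concluding remarks}

We have determined when the Bayes factor for normality against Dirichlet process mixtures is free of the data at a sample size $n\ge p+1$. For multivariate data the answer supports the choice made by Tokdar and Martin: $\pi_L$ is the only prior that needs no calibration, and the neutrality it provides cannot be prolonged. If one calibration constant is allowed, the available priors are exactly the minor priors with exponent above $-1/2$.

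Condition (M) lets all three hyperparameters vary, as the theorem of Tokdar and Martin does. Our converse does not cover matching at a single hyperparameter value, or only along the curve that ties $(\omega_1,\omega_2)$ to $\alpha$ in their experiments. Nor does it cover priors $\pi_1$ whose shape changes with the hyperparameters. In that setting Theorem~\ref{thm:formula} gives further solutions, since a sum of minor priors can be calibrated one term at a time.

\appendix
\section{Proofs}
\label{S:proofs}

We use the following standard facts about Laplace transforms of measures on a Euclidean space. The set of absolute convergence is convex. In its interior the transform is analytic and may be differentiated under the integral sign. Its values on a nonempty open subset determine the measure. We also use the comparison
\begin{equation}
\label{eq:compare}
\nm(z\mid0,K)\le(|K'|/|K|)^{1/2}\,\nm(z\mid0,K')\qquad\text{if }0\prec K\preceq K'.
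\end{equation}

When $n=p+1$, fix the vertices $u_1,\ldots,u_n\in\RR^p$ of a regular simplex with $u_i^\top u_j=\delta_{ij}-1/n$. Then $\sum_iu_i=0$ and $\sum_iu_iu_i^\top=I_p$. Let $\Gamma\subset\OO_p$ be the group of order $n!$ that permutes the $u_i$. For a sample $x$ put $g_x=\sum_ix_iu_i^\top$, so that $x_i-\bar x=g_xu_i$ and $W_x=g_xg_x^\top$. Write $\Delta_k(Y)$ for the leading principal minor of order $k$, with $\Delta_0=1$.

\subsection{The predictive density under a minor prior}

\begin{lemma}
\label{lem:average}
If $q$ belongs to one of the spaces $\Q_k$ or $\Q_*$, then for every symmetric $Y$,
\[
\frac1{n!}\sum_{\gamma\in\Gamma}q(\gamma^\top Y\gamma)=q(I_p)\,\zeta(Y).
\]
\end{lemma}

\begin{proof}
By linearity it suffices to treat the generators. If $w$ is the exterior product of the columns of $C$, then $\det(C^\top YC)=\langle w,(\wedge^kY)w\rangle$. The group $\Gamma$ is the standard representation of the symmetric group, whose exterior powers are irreducible \citep[Proposition 3.12]{fulton1991}. The average of $\wedge^k(\gamma^\top Y\gamma)$ commutes with $\wedge^k\Gamma$, so it is scalar by Schur's lemma. Its trace is $e_k(Y)$, which gives the claim for $\Q_k$.

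For $\Q_*$, let $Y$ have eigenvalues $y_1,y_2$, and let $\xi$ be the unit vector at angle $t$ from the first eigenvector. Then $\xi^\top Y\xi=\frac12(y_1+y_2)+\frac12(y_1-y_2)\cos2t$. Its square has frequencies $0$, $2$ and $4$. Since $\Gamma$ contains the rotation through $2\pi/3$, averaging leaves only the constant term, which is $\zeta(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
We start with the change of variables used by \citet{tokdar2021}, carrying the weight $h$ along. By rotation invariance, $\sigma$ may be replaced by $A=\sigma\eta$ with $\eta$ uniform on $\OO_p$. This turns $\pi_L$ into $c_p^{-1}|A|^{-p}d\mu\,dA$ \citep[Section 2.1]{muirhead2005}. Hence, for almost every $x$,
\[
m(x)=c_p^{-1}\,\E\int\prod_{i=1}^nf^\star\bigl(A^{-1}(x_i-\mu)\bigr)\,h(A^{-\top}A^{-1})\,|A|^{-2p-1}\,d\mu\,dA .
\]
For spanning $x$, the substitution $z_i=A^{-1}(x_i-\mu)$ is a bijection onto the spanning samples. It has $dz=|\tilde x|^p|A|^{-2p-1}d\mu\,dA$ and $A^{-1}=g_zg_x^{-1}$. Therefore
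\[
m(x)=m_L(x)\,\E\,h(g_x^{-\top}Yg_x^{-1}),\qquad Y=g_Z^\top g_Z .
\]

The $Z_i$ are exchangeable, so $\gamma^\top Y\gamma$ has the law of $Y$ for each $\gamma\in\Gamma$. The polynomial $Y\mapsto q(g_x^{-\top}Yg_x^{-1})$ lies in the same space as $q$. Lemma~\ref{lem:average} gives
\[
\frac1{n!}\sum_{\gamma\in\Gamma}h(g_x^{-\top}\gamma^\top Y\gamma g_x^{-1})=h(W_x^{-1})\,|Y|^s\zeta(Y)\qquad(Y\in\PP_p).
\]
This identity also shows that $h$ is strictly positive, since one zero would make it vanish identically. As $Y$ and $W_Z$ have the same eigenvalues, \eqref{eq:formula} follows.

In the normal model $Y$ is Wishart with $p$ degrees of freedom. By Lemma~\ref{lem:average}, $\kappa=\E\{|Y|^s\Delta_k(Y)\}$ for $\Q_k$ and $\kappa=\E\{|Y|^s\Delta_1(Y)^2\}$ for $\Q_*$. The ratios $\Delta_j/\Delta_{j-1}$ are independent $\chi^2_{p-j+1}$ variables. Each appears with exponent at least $s$, and the last with exponent exactly $s$. So $\kappa<\infty$ if and only if $s>-1/2$.

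In the mixture alternative, condition on the clusters, of sizes $n_j\le p+1$, and on their matrices $V_j$. Then $Z$ is centered normal with covariance $K\preceq nI$ and $|K|\ge\prod_j|V_j|^{n_j-1}$; see \eqref{eq:K} below. By \eqref{eq:compare}, $\kappa$ is finite if $s>-1/2$ and $\E|V|^{-p/2}<\infty$. The latter holds when $\omega_1>p-1/2$.
\end{proof}

\subsection{Reduction to two identities}
\label{SS:reduce}

Let $n\ge p+1$ and let $\pi$ be a prior. Put $\Omega=(-\mu,I_p)^\top\Lambda(-\mu,I_p)$. For $G\in\PP_{p+1}$, with rows and columns numbered from zero, define
\[
L(G)=\int(2\pi)^{-np/2}|\Sigma|^{-n/2}e^{-\tr(\Omega G)/2}\,d\pi(\mu,\Sigma).
\]
Let $\hat x$ have rows $(1,x_i^\top)$, and let $\one$ be the vector of $n$ ones. For $R\in\PP_n$, the normal model with common mean $\mu$ and $\mathsf{Cov}(X_i,X_j)=R_{ij}\Sigma$ has predictive density
\[
m(x;R)=|R|^{-p/2}L(\hat x^\top R^{-1}\hat x).
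\]

The map $x\mapsto\hat x^\top R^{-1}\hat x$ takes the spanning samples continuously onto the slice $\{G\in\PP_{p+1}:G_{00}=\one^\top R^{-1}\one\}$. Suppose $m(\cdot\,;R)$ is finite almost everywhere. Then $L$ is finite on a dense subset of this slice, hence on all of it by convexity. Since $L(tG)\le L(G)$ for $t\ge1$, it is also finite on all slices with larger $G_{00}$. On a slice, $L$ is the Laplace transform, in the variables $(\Lambda\mu,\Lambda)$, of $\pi$ times a positive continuous function. So $\pi$ is locally finite and is determined by $m(\cdot\,;R)$.

Let $E_{ij}$ be the $n\times n$ matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

\begin{lemma}
\label{lem:reduce}
Let $p\ge1$ and assume (M). Then $n=p+1$ and $\pi_1$ is a multiple of $\pi=\pi_0$. The transform $L(G)$ is finite whenever $G_{00}>1$. There are positive smooth functions $a,b$ such that, for all spanning $x$,
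\begin{align}
m\bigl(x;vI_n+(1-v)\one\one^\top\bigr)&=a(v)\,m_0(x),&&0<v<1,\label{eq:one}\\
\sum_{i<j}m(x;I_n+\rho E_{ij})&=b(\rho)\,m_0(x),&&0\le\rho<1.\label{eq:pair}
\end{align}
If (M) holds exactly, then $\pi_1=\pi_0$, $a\equiv1$ and $b\equiv\binom n2$.
\end{lemma}

\begin{proof}
We may take the open set in (M) to be a box.

\emph{Step 1: separating the number of clusters.} A partition into $l$ clusters of sizes $n_j$ has probability $\alpha^l\prod_j(n_j-1)!/\{\alpha(\alpha+1)\cdots(\alpha+n-1)\}$ \citep{antoniak1974}. Hence
\[
\alpha(\alpha+1)\cdots(\alpha+n-1)\,m_1(x)=\sum_{l=1}^n\alpha^lT_l(x;\omega),
\]
where $T_l\ge0$ collects the partitions with $l$ clusters and does not depend on $\alpha$. Using $n$ distinct values of $\alpha$ and inverting a Vandermonde system gives $T_l(\cdot\,;\omega)=c_l(\omega)m_0<\infty$ almost everywhere.

A singleton cluster is distributed as $\nm(\mu,\Sigma)$, so $T_n$ is the normal predictive density under $\pi_1$. Thus $\pi_1=c_n\pi_0$. In the exact case, comparing coefficients gives $c_n=1$, $c_{n-1}=\binom n2$ and $c_1=(n-1)!$. In either case we may now assume $\pi_1=\pi_0=\pi$.

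\emph{Step 2: finiteness and continuity.} Each of $T_1/(n-1)!$ and $T_{n-1}$ has the form $\E\,t(x;V)$, where $V$ is the beta matrix of the only cluster with more than one member. For $T_1$, the function $t(\cdot\,;V)$ is the predictive density when $Z$ is centered normal with covariance
\begin{equation}
\label{eq:K}
K=(I_n-P)\otimes V+P\otimes\{nI_p-(n-1)V\},\qquad P=\one\one^\top/n.
\end{equation}
For $T_{n-1}$, it is the sum over $i<j$ of the predictive densities with covariance $I_{np}+E_{ij}\otimes(I_p-V)$. The two cases coincide when $n=2$.

If $\delta I_p\preceq V\preceq\epsilon I_p$ with $0<\delta\le\epsilon<1$, then \eqref{eq:K} satisfies $R_-\otimes I_p\preceq K\preceq R_+\otimes I_p$, where
\[
R_-=\delta(I_n-P)+n(1-\epsilon)P,\qquad R_+=I_n-P+\{n-(n-1)\delta\}P.
\]
For almost every $V$, the function $t(\cdot\,;V)$ is finite almost everywhere. By \eqref{eq:compare}, so is $m(\cdot\,;R_-)$. Since $\one^\top R_-^{-1}\one=1/(1-\epsilon)$ and $\epsilon$ can be arbitrarily small, $L$ is finite on $\{G_{00}>1\}$.

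Next, $\one^\top R_+^{-1}\one>1$. When $n\ge3$, the covariances occurring in $T_{n-1}$ are at most $2I_{np}$, and $\one^\top(2I_n)^{-1}\one>1$. So \eqref{eq:compare} and dominated convergence show that, in both cases, $V\mapsto t(x;V)$ is finite and continuous for every spanning $x$.

\emph{Step 3: localizing $V$.} For $x$ outside one null set, $\E\,t(x;V)/m_0(x)$ is finite and independent of $x$ for a countable dense set of $\omega$ in the box. Up to the beta normalizing constant, this quantity is the Laplace transform of the image of the measure $\{t(x;V)/m_0(x)\}\,dV$ under $V\mapsto(\log|V|,\log|I_p-V|)$. By convexity and continuity the transforms agree throughout the box, so the image measure does not depend on $x$.

For $0<v<1$, the function $v\log|V|+(1-v)\log|I_p-V|$ has its unique maximum at $vI_p$. Its upper level sets are compact neighborhoods that shrink to this point. Averaging over them shows that $t(x;vI_p)/m_0(x)$ does not depend on $x$. This gives \eqref{eq:one} and \eqref{eq:pair}, with $\rho=1-v$, for almost every $x$. Analyticity of $L$ extends them to all spanning $x$ and makes $a,b$ smooth. In the exact case, the image measures equal those of $dV$ and $\binom n2dV$ respectively, so $a\equiv1$ and $b\equiv\binom n2$.

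\emph{Step 4: the sample size.} Suppose $n\ge p+2$, and put $z_i=\sigma^{-1}(x_i-\mu)$. Up to a constant, $(1-\rho^2)^{p/2}m(x;I_n+\rho E_{ij})$ equals
\[
\int|\Sigma|^{-n/2}\exp\Bigl\{-\frac{\|z_i+z_j\|^2}{4(1+\rho)}-\frac{\|z_i-z_j\|^2}{4(1-\rho)}-\frac12\sum_{l\ne i,j}\|z_l\|^2\Bigr\}\,d\pi .
\]
The integrand is dominated by a multiple of that of $L(\hat x^\top\hat x/2)$, which is finite because $n/2>1$. As $\rho\to1$, the integral tends to zero if $x_i\ne x_j$, and to a positive limit if $x_i=x_j$. Since $n\ge p+2$, there are spanning samples both with and without ties. By \eqref{eq:pair}, $(1-\rho^2)^{p/2}b(\rho)$ would tend both to zero and to a positive number. Hence $n=p+1$.
\end{proof}

\subsection{Dependence on the location}

From now on $n=p+1$ and $\beta=(1-1/n)/2$. Let $\pi^v$ be the measure obtained from $\pi$ by replacing $(\mu,\Sigma)$ with $(\mu',v\Sigma)$, where $\mu'\sim\nm(\mu,(1-v)\Sigma)$. The left side of \eqref{eq:one} is the normal predictive density under $\pi^v$. So \eqref{eq:one} is equivalent to $\pi^v=a(v)\pi$.

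Consider priors of the form
\begin{equation}
\label{eq:exp}
\pi(d\mu,d\Sigma)=d\mu\int_{\theta\in\RR^p}e^{\theta^\top\mu-\theta^\top\Sigma\theta/2}\,\nu(d\theta,d\Sigma),
\end{equation}
with $\nu$ a $\sigma$-finite measure. By the formula for the normal moment generating function, $\pi^v$ has the same form, with $\nu$ replaced by its image $\nu^v$ under $\Sigma\mapsto v\Sigma$.

\begin{lemma}
\label{lem:exp}
Under (M), the prior $\pi=\pi_0$ has the form \eqref{eq:exp} with $\nu$ locally finite, and $\nu^v=a(v)\nu$ for $0<v<1$.
\end{lemma}

\begin{proof}
For a relatively compact Borel set $D\subset\PP_p$, put
\[
f_D(y)=\int_{\Sigma\in D}\nm(y\mid\mu,\Sigma/n)\,d\pi .
\]
For bounded $y$, the integrand is dominated by a multiple of that of $L(\mathrm{diag}(3/2,I_p))<\infty$. So $f_D$ is finite and continuous. With $\tau=1-v+v/n$, the relation $\pi^v=a(v)\pi$ gives
\[
a(v)f_D(y+y')=\int_{v\Sigma\in D}\frac{\nm(y\mid\mu,\tau\Sigma)\,\nm(y'\mid\mu,\tau\Sigma)}{\nm(0\mid\mu,\tau\Sigma)}\;e^{-y^\top\Lambda y'/\tau}\,d\pi .
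\]
For fixed $y,y'$, the last factor is $1+O(v)$ as $v\to0$, uniformly on the domain of integration. Without that factor the right side is a positive semidefinite kernel in $(y,y')$. Dividing by $a(v)$ and letting $v\to0$ shows that the kernel $f_D(y+y')$ is positive semidefinite.

A continuous function on $\RR^p$ with this property is the Laplace transform of a unique finite positive measure \citep{devinatz1955}. Write $f_D(y)=\int e^{\theta^\top y}\nu'(d\theta,D)$. By uniqueness $\nu'$ is countably additive in $D$. As a positive Radon bimeasure, it extends to a locally finite measure on $\RR^p\times\PP_p$ \citep[Section 2.1]{berg1984}. Put $d\nu=e^{\beta\theta^\top\Sigma\theta}d\nu'$.

For any measure of the form \eqref{eq:exp}, integrating out $\mu$ gives
\begin{equation}
\label{eq:fD}
f_D(y)=\int_{\Sigma\in D}e^{\theta^\top y-\beta\theta^\top\Sigma\theta}\,d\nu .
\end{equation}
Thus the measure that \eqref{eq:exp} builds from our $\nu$ has the same functions $f_D$ as $\pi$. It therefore has the same $m_0$, and so it equals $\pi$. Formula \eqref{eq:fD} also shows that $\pi$ determines $\nu$. Hence $\pi^v=a(v)\pi$ implies $\nu^v=a(v)\nu$.
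\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Assume (M) and apply Lemmas~\ref{lem:reduce} and~\ref{lem:exp}. The relation $\nu^v=a(v)\nu$ makes the continuous function $a$ multiplicative, so $a(v)=v^s$. In the exact case $s=0$. For each bounded Borel set $\Theta$, the locally finite measure $\Sigma^s\nu(\Theta\times d\Sigma)$ is invariant under dilations. It is therefore a multiple $\varrho(\Theta)$ of $d\sigma/\sigma$, which gives \eqref{eq:uni}.

Conversely, the prior \eqref{eq:uni} satisfies $\pi^v=v^s\pi$. With $n=2$ and $\pi_0=\pi_1=\pi$ we get $m_1=m_0(\alpha+\E V^s)/(\alpha+1)$. The constant is finite when $\omega_1>-s$, and it equals one when $s=0$.
\end{proof}

For $p\ge2$, identity \eqref{eq:pair} removes the dependence on $\mu$. We need a fact about the simplex.

\begin{lemma}
\label{lem:divide}
Let $3\le d\le p+1$, and let $\psi$ be a homogeneous polynomial of degree $d$ on $\RR^p$ with complex coefficients. If $\sum_i\psi(\eta u_i)$ does not depend on $\eta\in\OO_p$, then $\xi^\top\xi$ divides $\psi(\xi)$.
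\end{lemma}

\begin{proof}
The polynomials satisfying the hypothesis form an $\OO_p$-invariant space. The homogeneous polynomials of degree $d$ are the direct sum of the irreducible, pairwise inequivalent spaces $(\xi^\top\xi)^j\mathcal H_{d-2j}$, where $\mathcal H_r$ denotes the harmonic polynomials of degree $r$. So if the conclusion fails, every $\psi\in\mathcal H_d$ satisfies the hypothesis. Averaging over $\eta$ then gives $\sum_i\psi(u_i)=0$ for all $\psi\in\mathcal H_d$.

Let $w\in\CC^n$ consist of the $d$th roots of unity followed by zeros, and put $\xi_0=\sum_iw_iu_i$. Since $\sum_iw_i=\sum_iw_i^2=0$, we have $\xi_0^\top u_i=w_i$ and $\xi_0^\top\xi_0=0$. Thus $\psi(\xi)=(\xi_0^\top\xi)^d$ is harmonic and $\sum_i\psi(u_i)=d$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:flat}
If $p\ge2$ and (M) holds, then the measure $\nu$ in \eqref{eq:exp} is concentrated on $\theta=0$. That is, $\pi=d\mu\,\nu(d\Sigma)$.
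\end{lemma}

\begin{proof}
Put $z_i=\sigma^{-1}(x_i-\mu)$. The ratio of the likelihood with $R=I_n+\rho E_{ij}$ to that with $R=I_n$ is
\[
(1-\rho^2)^{-p/2}\exp\Bigl\{\frac{2\rho z_i^\top z_j-\rho^2(\|z_i\|^2+\|z_j\|^2)}{2(1-\rho^2)}\Bigr\}.
\]
Its second derivative at $\rho=0$ is $(z_i^\top z_j)^2-\|z_i\|^2-\|z_j\|^2+p$. With $S=\sum_iz_iz_i^\top$, the sum over $i<j$ is
\[
\tfrac12\tr(S^2)-(n-1)\tr S+p\binom n2-\tfrac12\sum_i\|z_i\|^4 .
\]
The matrix $S$ and the null likelihood depend on $x$ only through $(\bar x,W)$. We may differentiate \eqref{eq:pair} twice under the integral sign, because $\hat x^\top\hat x$ is interior to the set where $L$ is finite. It follows that
\[
\int\sum_i\|z_i\|^4\prod_l\nm(x_l\mid\mu,\Sigma)\,d\pi
\]
depends on $x$ only through $(\bar x,W)$.

For $y\in\RR^p$ and nonsingular $g$, put $d_i=gu_i$. The samples $(y+d_i)$ and $(y-d_i)$ both have mean $y$ and scatter matrix $W=gg^\top$. Since $\sum_id_i=0$, their values of $\sum_i\|z_i\|^4$ differ by $8\sum_i(d_i^\top\Lambda d_i)\,d_i^\top\Lambda(y-\mu)$. Insert \eqref{eq:exp} and integrate out $\mu$, which replaces $\Lambda(y-\mu)$ by $-\theta/n$. With $d\nu'=e^{-\beta\theta^\top\Sigma\theta}d\nu$ as before, we obtain the absolutely convergent identity
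\begin{equation}
\label{eq:cubic}
\int e^{\theta^\top y}\sum_i(\theta^\top d_i)(d_i^\top\Lambda d_i)\,|\Lambda|^{p/2}e^{-\tr(\Lambda W)/2}\,d\nu'=0 .
\end{equation}

Disintegrate $\nu'=\varrho(d\theta)\,\nu'_\theta(d\Sigma)$, taking for $\varrho$ the $\theta$-marginal of a finite measure equivalent to $\nu'$. Then $\nu'_\theta\neq0$ for almost every $\theta$. Put
\[
J_\theta(W)=\int|\Lambda|^{p/2}e^{-\tr(\Lambda W)/2}\,d\nu'_\theta .
\]
Its $\varrho$-integral is a multiple of $m_0$ at a sample with mean zero and scatter matrix $W$. By monotonicity in $W$, for almost every $\theta$ the function $J_\theta$ is finite, hence smooth, on all of $\PP_p$. Apply uniqueness of the Laplace transform in $y$ to \eqref{eq:cubic}, for a countable dense set of $g$, and then use continuity in $g$. For almost every $\theta$ and every nonsingular $g$ we get
\[
\sum_i(\theta^\top gu_i)\;u_i^\top g^\top\nabla J_\theta(gg^\top)\,g\,u_i=0 .
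\]
Also, $\nu^{1/2}=a(1/2)\nu$ implies that, for almost every $\theta$, the image of $\nu'_\theta$ under $\Sigma\mapsto\Sigma/2$ is $a(1/2)\,e^{-\beta\theta^\top\Sigma\theta}\nu'_\theta$.

Suppose some $\theta\ne0$ has all these properties. Replace $g$ by $g\eta$ and apply Lemma~\ref{lem:divide} with $d=3$. Then $\xi^\top\xi$ divides $(\theta^\top g\xi)\,\xi^\top g^\top\nabla J_\theta(W)g\xi$. As $\xi^\top\xi$ is irreducible over $\RR$ for $p\ge2$, it divides the second factor. So $\nabla J_\theta(W)$ is a multiple of $W^{-1}$ for every $W$, and $J_\theta$ is constant on the connected level sets of the determinant.

Hence $\nu'_\theta$ is invariant under $\Sigma\mapsto g\Sigma g^\top$ whenever $\det g=1$. Its image under $\Sigma\mapsto\Sigma/2$ has the same invariance. For each such $g$ we therefore have $\theta^\top g\Sigma g^\top\theta=\theta^\top\Sigma\theta$ for $\nu'_\theta$-almost every $\Sigma$. This is false for a $g$ with $\det g=1$ and $g^\top\theta=2\theta$, and such a $g$ exists because $p\ge2$.
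\end{proof}

\subsection{Dependence on the scale}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Sufficiency in both parts follows from Theorem~\ref{thm:formula}. Assume (M). By Lemmas~\ref{lem:reduce} and~\ref{lem:flat}, $n=p+1$ and both priors are multiples of $d\mu\,d\nu$. We regard $\nu$ as a measure in $\Lambda$.

\emph{Step 1: a mean value equation.} Define
\begin{equation}
\label{eq:transform}
\varphi(Y)=\int|\Lambda Y^{-1}|^{p/2}e^{-\tr(\Lambda Y^{-1})/2}\,d\nu(\Lambda),\qquad Y\in\PP_p .
\end{equation}
Integrating the likelihood over $\mu$ leaves a constant times the density of $g_x$. This matrix is centered normal with row covariance $\Sigma$ and column covariance $R'=\sum_{i,j}R_{ij}u_iu_j^\top$. Hence
\[
m(x;R)=c\,|g_x|^{-p}\varphi(g_x^{-\top}R'g_x^{-1}),
\]
with $c$ depending only on $p$. In particular $\varphi$ is finite, positive and smooth. Put $A_{ij}=u_iu_j^\top+u_ju_i^\top$. Then \eqref{eq:pair} says that $f=\varphi$ solves
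\begin{equation}
\label{eq:mean}
\sum_{i<j}f\bigl(g(I_p+\rho A_{ij})g^\top\bigr)=b(\rho)\,f(gg^\top)
\end{equation}
for all nonsingular $g$ and $0\le\rho<1$. Let $\V$ be the space of all smooth complex-valued solutions of \eqref{eq:mean}, for this same function $b$. It is closed under the \emph{translations} $f\mapsto f(g\,\cdot\,g^\top)$.

\emph{Step 2: $\V$ is finite-dimensional.} If a symmetric matrix $M$ satisfies $u_i^\top Mu_j=0$ for all $i\ne j$, then $\sum_ju_j=0$ gives the same for $i=j$, and so $M=0$. Thus the $d=\binom n2$ matrices $A_{ij}$, $i<j$, are a basis of the symmetric matrices. The vector fields $\partial_{ij}$ with value $Y^{1/2}A_{ij}Y^{1/2}$ at $Y$ therefore form a frame on $\PP_p$.

Differentiate \eqref{eq:mean} $r$ times at $\rho=0$, with $g=Y^{1/2}$. This shows that, on $\V$, the operator $\sum_{i<j}\partial_{ij}^r$ agrees with a differential operator of order less than $r$ with smooth coefficients. The power sums of degrees $1,\ldots,d$ in $d$ variables have no common complex zero except the origin. By the Nullstellensatz, for some $N$, every monomial of degree $N$ is a combination of these power sums with homogeneous polynomial coefficients.

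Reordering vector fields changes only lower-order terms. So, on $\V$, every derivative of order $N$ is a fixed linear combination of derivatives of lower order, with smooth coefficients. The vector of derivatives of $f\in\V$ of order less than $N$ thus solves a homogeneous linear differential equation along each segment in $\PP_p$. Its value at $I_p$ determines $f$, and so $\dim\V<\infty$.

\emph{Step 3: reduction to power functions.} Since $\sum_{i<j}A_{ij}=-I_p$, the first derivative of \eqref{eq:mean} shows that every $f\in\V$ is homogeneous of degree $-b'(0)$. By Weyl's complete reducibility theorem, $\V$ is a direct sum of irreducible representations of $SL_p(\RR)$. By homogeneity each summand is also stable under $\TT_p$. By Lie's theorem, each contains a common eigenfunction $f$ of this connected solvable group \citep[see][Lecture 9, for both theorems]{fulton1991}.

Then $f(\tau\tau^\top)=\chi(\tau)f(I_p)$ for a continuous character $\chi$ of $\TT_p$. Such a character is a product of complex powers of the diagonal entries. After normalization,
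\[
f=\Delta_1^{s_1}\cdots\Delta_p^{s_p},\qquad s_j\in\CC,
\]
and the summand is spanned by the translates of $f$.

\emph{Step 4: the exponents when $p\ge3$.} Let $\mathcal B(M)=\partial_t^2f(I_p+tM)|_{t=0}$, a quadratic form in $M$. The second derivative of \eqref{eq:mean} with $g=\eta\in\OO_p$ gives
\[
b''(0)=\frac12\sum_{i,j=1}^n\mathcal B(\eta A_{ij}\eta^\top)-2\sum_{i=1}^n\mathcal B(\eta u_iu_i^\top\eta^\top),
\]
where $A_{ii}=2u_iu_i^\top$. In the double sum, the summand is a quadratic form in each of $\eta u_i$ and $\eta u_j$. Since $\sum_i\eta u_iu_i^\top\eta^\top=I_p$, that sum does not depend on $\eta$. By Lemma~\ref{lem:divide} with degree four, $\xi^\top\xi$ divides $\mathcal B(\xi\xi^\top)$.

Put $r_j=\xi_1^2+\cdots+\xi_j^2$. Then $f(I_p+t\xi\xi^\top)=\prod_j(1+tr_j)^{s_j}$, so
\[
\mathcal B(\xi\xi^\top)=\Bigl(\sum_js_jr_j\Bigr)^2-\sum_js_jr_j^2 .
\]
This polynomial vanishes at complex $\xi$ with $r_p=0$, where $r_1,\ldots,r_{p-1}$ can take arbitrary values. Hence $s_j^2=s_j$ and $s_is_j=0$ for distinct $i,j<p$. So $f(Y)=|Y|^s\Delta_k(Y)$, with $s=s_p$ and $0\le k\le p-1$.

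\emph{Step 5: the exponents when $p=2$.} Take $g=\eta\in\OO_2$ in \eqref{eq:mean}, and let $w_i$ be the first coordinate of $\eta u_i$. The vector $w$ can be any unit vector whose entries sum to zero. The three determinants $|I_2+\rho A_{ij}|$ are equal, so $\sum_{i<j}(1+2\rho w_iw_j)^{s_1}$ does not depend on $w$. Comparing $w=(1,-1,0)/\sqrt2$ with $w=(1,1,-2)/\sqrt6$ gives
\[
(1-\rho)^{s_1}+2=(1+\rho/3)^{s_1}+2(1-2\rho/3)^{s_1}.
\]
The coefficients of $\rho^3$ are $-\binom{s_1}3$ and $-\frac59\binom{s_1}3$. Hence $s_1\in\{0,1,2\}$.

\emph{Step 6: there is only one summand.} By Steps 4 and 5, each summand is the complex span of $|Y|^s\Q$, where $\Q$ is one of the spaces $\Q_k$ or $\Q_*$. The nonzero eigenvalues of $A_{12}$ are $-1$ and $1-2/n$, and $\Gamma$ permutes the $A_{ij}$, $i<j$, transitively. Taking $g=I_p$ in \eqref{eq:mean} and using Lemma~\ref{lem:average}, we get
\begin{equation}
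\label{eq:b}
b(\rho)=\binom n2(1-\rho)^s\{1+(1-2/n)\rho\}^s\,\zeta(I_p+\rho A_{12}).
\end{equation}
The matrix $I_p+A_{12}$ is positive semidefinite of rank $p-1$, so $\zeta(I_p+A_{12})>0$. The behavior of $b$ as $\rho\to1$ therefore determines $s$. Homogeneity gives $ps+\deg\Q=-b'(0)$, where $\deg\Q$ is the common degree of the polynomials in $\Q$. This shows that $s$ is real and determines $\Q$.

So $\V$ is irreducible, and $\varphi(Y)=|Y|^sq(Y)$ with $q\in\Q$ positive on $\PP_p$. In the exact case $b$ is constant. Then \eqref{eq:b} gives $s=0$, and homogeneity gives $\deg\Q=0$, so $\varphi$ is constant.

\emph{Step 7: recovering the prior.} The transform \eqref{eq:transform} is injective and commutes with the action $\Lambda\mapsto g\Lambda g^\top$. By irreducibility it maps the complex span of the translates of $\nu$ onto $\V$. Let $\nu_f$ be the preimage of the power function $f$ from Step 3. It transforms under $\TT_p$ with the same character as $f$, so $f^{-1}d\nu_f$ is invariant under $\TT_p$.

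This group acts simply transitively on $\PP_p$. By uniqueness of Haar measure, $d\nu_f=cf\,d\nu_L$ for a constant $c$, where $d\nu_L=|\Lambda|^{-(p+1)/2}d\Lambda$. The measure $\nu_L$ is invariant under every nonsingular $g$, and $\varphi$ is a linear combination of translates of $f$. It follows that $d\nu=c\varphi\,d\nu_L$, and $c>0$ because $\nu$ is positive.

Since $\pi_L$ is a multiple of $d\mu\,d\nu_L$, the prior $\pi_0$ is a minor prior. In the exact case it is a multiple of $\pi_L$, and $\pi_1=\pi_0$ by Lemma~\ref{lem:reduce}. Finally, $m_0$ is finite, so $s>-1/2$ by Theorem~\ref{thm:formula}.
\end{proof}

\end{document}
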